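# Hardness of Cooperative Cut without the Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Jegelka and Bilmes showed that a minimum $(s,t)$-cut with a nondecreasing submodular cost on $m$ edges cannot be approximated within $o(\sqrt{m/\log m})$ in polynomial time if the cost is hidden in an oracle. We prove the same bound for algorithms that receive a complete description of the cost as a polynomial-size circuit. The result assumes indistinguishability obfuscation and the randomized Exponential Time Hypothesis, and it holds for matroid rank functions on parallel paths. With $\mathrm{NP}\not\subseteq\mathrm{BPP}$ in place of the second assumption, we rule out the factor $m^{1/2-\varepsilon}$ for every $\varepsilon>0$. The exponent $1/2$ is optimal.

## 1. Introduction

We study the search for a most probable explanation (MPE),
$$x^*\in\operatorname*{argmin}_{x}E_f(x),\qquad E_f(x)=f(\delta(X(x))).$$
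Here a binary labeling $x$ selects a set of nodes $X(x)$ in a graph with $m$ edges, $\delta(X(x))$ is the resulting $(s,t)$-cut, and $f$ is a nondecreasing submodular function on edge sets. Jegelka & Bilmes (2011a) introduced these *cooperative cuts* for image segmentation. In a companion paper (2011b), they gave an $O(\sqrt m\log m)$-approximation and proved that no polynomial-time algorithm attains $o(\sqrt{m/\log m})$ (their Theorem 7, and Theorem 1 of the 2017 journal version).

That lower bound applies to algorithms that can only query values of $f$. In an application, however, one has a program for $f$ and may inspect it. The obvious program for the hard function even contains the optimal cut in plain view. The oracle bound therefore leaves room for much better algorithms that read their input.

Published hardness results for explicit costs are far weaker. Exact minimization is NP-hard (Jegelka & Bilmes, 2017). To our knowledge, the largest published hardness factor is that of Zhang et al. (2011) for label costs. It has the form $2^{(\log\bar m)^{1-o(1)}}$ and is subpolynomial in the input length $\bar m$. The bound of order $m^{1/3}/\log m$ by Balcan & Harvey (2018) concerns queries and data structures, and is again information-theoretic.

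Dobzinski & Vondrák (2012) showed how to remove the oracle from a lower bound. They make the hidden set an encoding of a formula's satisfying assignment, and evaluate the function by list decoding. The method has since been used for multiway partitioning (Ene et al., 2013) and facility location (Elmachtoub et al., 2026). For the cut bound, it would require a code of length $\ell$ over an alphabet of size about $\ell/\log\ell$ that is efficiently decodable from $O(\log \ell)$ correct symbols. We know of no such code with enough codewords.

In this paper, we recover the whole oracle bound, including its logarithmic term, with the help of an indistinguishability obfuscator. If one exists, then for explicit costs:

- no polynomial-time algorithm attains $o(\sqrt{m/\log m})$, unless the randomized Exponential Time Hypothesis fails (Theorem 8);
- no polynomial-time algorithm attains $m^{1/2-\varepsilon}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 9).

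Our main tool is a code with two keys. Its decoder may miss the second key, but whenever it does, the positions of the correct symbols reveal the first. Such codes can be built with the required parameters, and under obfuscation they can replace a list-decodable code.

### 1.1. The explicit cut model

**Definition 1** (Explicit Cooperative Cut). *The input is a graph $\mathcal G=(\mathcal V,\mathcal E)$ with terminals $s,t$, and a Boolean circuit that maps the indicator vector of each $Q\subseteq\mathcal E$ to $f(Q)$. The function $f$ is promised to be normalized, nondecreasing and submodular. The task is*
$$\min f(C)\quad\text{s.t. } C\subseteq\mathcal E\text{ is an }(s,t)\text{-cut}.\tag{1}$$

Every labeling yields a cut whose cost is its energy, and every cut contains the cut of some labeling. Lower bounds for Problem (1) thus hold for MPE as well.

### 1.2. Preliminaries and notation

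We write $n=|\mathcal V|$, $m=|\mathcal E|$ and $[N]=\{1,\dots,N\}$. Logarithms have base two. Algorithms may be randomized, and must meet their approximation factor with probability at least $2/3$. They are stopped at their time bound on inputs that violate the promise.

**Definition 2** (Barak et al., 2012). *An indistinguishability obfuscator is a randomized polynomial-time algorithm $\mathcal O$ that maps each circuit to a circuit computing the same function, and has the following property. Let $\Gamma_\lambda,\Gamma'_\lambda$ be any sequence of pairs of circuits that compute the same function and have the same size $S_\lambda\to\infty$. Then for all randomized circuits $D_\lambda$ of size polynomial in $S_\lambda$,*
$$\Pr[D_\lambda(\mathcal O(\Gamma_\lambda))=1]-\Pr[D_\lambda(\mathcal O(\Gamma'_\lambda))=1]\to0 .$$

The usual definition asks for a negligible difference, which is more than we need. By taking the worst pair for each $\lambda$, we see that the convergence is uniform over pairs. Obfuscators exist under subexponential versions of standard cryptographic assumptions (Jain et al., 2021; 2022). Those assumptions also imply $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

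The *randomized Exponential Time Hypothesis* (rETH) says that for some $\eta>0$, 3-SAT on $\lambda$ variables has no bounded-error algorithm with running time $O(2^{\eta\lambda})$. *Unique 3-SAT* is the restriction to formulas with at most one satisfying assignment. We use two results about it.

- If Unique 3-SAT has a bounded-error polynomial-time algorithm, then $\mathrm{NP}\subseteq\mathrm{BPP}$ (Valiant & Vazirani, 1986).
- If it has a bounded-error $O(2^{\eta\lambda})$-time algorithm for every $\eta>0$, then rETH fails (Calabro et al., 2008).

## 2. Reduction

We first define the hard cost functions. We then show that, given suitable codes, telling them apart decides Unique 3-SAT. The codes are constructed in Section 3.

### 2.1. Nested cost functions

The instances depend on a depth $d\ge1$ and integers $\beta,g\ge2$. Set
$$T=32g,\qquad k=T^d,\qquad \ell=\beta g^d,\qquad b_i=\beta g^{d-i},\qquad N_i=\ell\,T^{d-i}\quad(0\le i\le d).$$
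As in the oracle bound, $\mathcal G$ consists of $\ell$ internally disjoint $(s,t)$-paths with $k$ edges each. They may be directed or undirected. Thus
$$m=32^d\beta g^{2d},\qquad m/2\le n\le m.\tag{2}$$

Order the edges path by path. We draw a random chain $\mathcal E=R_0\supset R_1\supset\dots\supset R_d$ with $|R_i|=N_i$. Given $R_{i-1}$, split it into $N_i$ consecutive groups of $T$ edges. This identifies $R_{i-1}$ with $[N_i]\times\mathbb Z_T$. Draw $z^i\in\mathbb Z_T^{N_i}$ uniformly and let
$$R_i=\{(j,z^i_j):j\in[N_i]\}.$$
By induction, $R_i$ has $T^{d-i}$ edges on each path, so $R_d$ is a cut. Define
$$f_0(Q)=\min\{|Q|,\ell\},\qquad f_i(Q)=\min\{f_{i-1}(Q),\ |Q\setminus R_i|+b_i\}.\tag{3}$$

Each $f_i$ is a matroid rank function. Indeed, start with the uniform matroid of rank $b_i$ on $R_i$. For $j=i-1,\dots,0$, add the elements of $R_j\setminus R_{j+1}$ as coloops and truncate to rank $b_j$. The resulting rank of $Q$ is $\min\{|Q|,\min_{j\le i}(|Q\setminus R_j|+b_j)\}=f_i(Q)$.

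Every cut has cost $\ell$ under $f_0$, whereas $f_d(R_d)=\beta$. The gap is therefore $g^d$. For $d=1$, these are the two functions of Jegelka & Bilmes (2011b), which follow Goemans et al. (2009) and Svitkina & Fleischer (2008). Additional levels will keep the circuits in Theorem 8 within a fixed polynomial size.

For a level $i$ and a set $Q$, let $P_i(Q)\subseteq[N_i]\times\mathbb Z_T$ consist of the first $b_{i-1}$ edges of $Q\cap R_{i-1}$, or all of them if there are fewer. This set does not depend on $z^i$.

**Lemma 1.** *If $f_i(Q)\ne f_{i-1}(Q)$, then $|P_i(Q)\cap R_i|\ge b_i$.*

*Proof.* By Eq. 3,
$$|Q\setminus R_i|+b_i<f_{i-1}(Q)\le\min\{|Q|,\ |Q\setminus R_{i-1}|+b_{i-1}\}.$$
Hence $|Q\cap R_i|>b_i$ and $|(Q\cap R_{i-1})\setminus R_i|<b_{i-1}-b_i$. If $P_i(Q)=Q\cap R_{i-1}$, the first inequality gives the claim. Otherwise $|P_i(Q)|=b_{i-1}$, and the second gives it. □

### 2.2. Two-key codes

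**Definition 3.** *Write $N=N_i$ and $b=b_i$. A two-key code for level $i$ with key length $\lambda$ consists of three maps:*

- *$\mathrm{Enc}(u,w)\in\mathbb Z_T^N$, for keys $u,w\in\{0,1\}^\lambda$;*
- *a list of keys $\mathrm{Dec}_1(A)$, for $A\subseteq[N]$ with $|A|=b$;*
- *a list of keys $\mathrm{Dec}_2(u,P)$, for $P\subseteq[N]\times\mathbb Z_T$ with $|P|\le bg$.*

*For all such $u,w,A,P$ with $(j,\mathrm{Enc}(u,w)_j)\in P$ for every $j\in A$, we require*
$$u\in\mathrm{Dec}_1(A)\quad\text{or}\quad w\in\mathrm{Dec}_2(u,P).\tag{4}$$

We say that the code is *constructible* in a given time if a randomized algorithm outputs circuits for the three maps within that time, and they form a two-key code with probability $1-o(1)$ as $\lambda\to\infty$.

### 2.3. From codes to satisfiability

A *test* is a randomized polynomial-time algorithm that receives $\mathcal G$ and a circuit. It *separates at size $S$* if, among circuits of size at most $S$, it always rejects those computing $f_0$, and accepts each one computing $f_d$ (for any chain) with probability at least $2/3$.

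**Lemma 2.** *For every obfuscator $\mathcal O$ and constant $c_0$ there is a constant $c_1$ with the following property. Fix $d$, let $\lambda$ range over an infinite set, and let $\beta,g$ depend on $\lambda$ so that $\lambda\le m$. Suppose that, for all large $\lambda$, the graph and two-key codes with key length $\lambda$ for all levels are constructible in time $m^{c_0}$, and that a test separates at size $m^{c_1}$.*

*Then Unique 3-SAT on $\lambda$ variables has a bounded-error algorithm with running time $O(m^{c_2})$. The exponent $c_2$ depends only on $c_0$, $\mathcal O$ and the running time of the test, and not on $d$.*

*Proof.* We insert one function between $f_{i-1}$ and $f_i$, and show that a formula can switch between any two neighbors in the resulting sequence.

*The intermediate function.* Fix a level $i$. If $P_i(Q)$ contains at least $b_i$ elements $(j,z_j^i)$, let $A(Q)$ be the set of the $b_i$ smallest such positions $j$. Otherwise $A(Q)$ is undefined. Draw a code for level $i$ and a uniform key $u$, independently of each other and of the chain, and set
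$$f_{i-1/2}(Q)=\begin{cases}f_i(Q)&\text{if $A(Q)$ is defined and }u\notin\mathrm{Dec}_1(A(Q)),\\ f_{i-1}(Q)&\text{otherwise.}\end{cases}\tag{5}$$
This function need not be submodular.

Let $\varphi$ be an instance of Unique 3-SAT. We may assume that it has $O(\lambda^3)$ clauses. Let $w^*$ denote its satisfying assignment, if there is one. We build two random circuits from $\varphi$, without knowing $w^*$.

*First circuit.* Draw $z^1,\dots,z^i$, the code, and a uniform mask $\mu\in\{0,1\}^\lambda$. On input $Q$, the circuit returns $f_i(Q)$ if $A(Q)$ is defined and there is no $u'\in\mathrm{Dec}_1(A(Q))$ for which $u'\oplus\mu$ satisfies $\varphi$. Otherwise it returns $f_{i-1}(Q)$.

If $\varphi$ is unsatisfiable, the circuit computes $f_i$, by Lemma 1. If $\varphi$ is satisfiable, it computes $f_{i-1/2}$ with $u=w^*\oplus\mu$. This key is uniform and independent of the chain and the code.

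*Second circuit.* Draw $z^1,\dots,z^{i-1}$, the code, a uniform key $u$, and a uniform shift $\zeta\in\mathbb Z_T^{N_i}$. On input $Q$, the circuit forms
$$P=\{(j,y-\zeta_j):(j,y)\in P_i(Q)\},$$
which has at most $b_{i-1}=b_ig$ elements. It searches $\mathrm{Dec}_2(u,P)$ for an assignment $w$ that satisfies $\varphi$. If there is none, it returns $f_{i-1}(Q)$. Otherwise it sets $z^i=\mathrm{Enc}(u,w)+\zeta$ and evaluates Eq. 5.

If $\varphi$ is unsatisfiable, this circuit computes $f_{i-1}$. If $\varphi$ is satisfiable, put $z^i=\mathrm{Enc}(u,w^*)+\zeta$. This vector is uniform and independent of $u$, the code and $z^1,\dots,z^{i-1}$. We claim that, if the code is valid, the circuit computes the corresponding $f_{i-1/2}$ on every $Q$.

This is clear when the search finds $w^*$. Suppose that it does not. If $A(Q)$ is defined, then $(j,\mathrm{Enc}(u,w^*)_j)\in P$ for all $j\in A(Q)$, and Eq. 4 gives $u\in\mathrm{Dec}_1(A(Q))$. So, whether or not $A(Q)$ is defined, $f_{i-1/2}(Q)=f_{i-1}(Q)$. This is the value returned.

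*Deciding $\varphi$.* All these circuits, and the direct circuits for Eqs. 3 and 5, can be built in polynomial time and padded to a common size. For large $\lambda$, the time and size are bounded by a power of $m$ that depends only on $c_0$. Choose $c_1$ so that the obfuscated circuits have size at most $m^{c_1}$.

For $j\in\{0,\frac12,1,\dots,d\}$, let $p_j$ be the probability that the test accepts an obfuscation of the direct circuit for the random function $f_j$. Then $p_0=0$ and $p_d\ge2/3$. Hence two neighboring values differ by at least $1/(3d)$.

Each of the $2d$ neighboring pairs corresponds to one of our random circuits. By Definition 2, the test accepts the obfuscation of that circuit with probability $p_j+o(1)$, where $j$ is the integer index of the pair if $\varphi$ is unsatisfiable, and the half-integer index otherwise. The $o(1)$ term includes the probability of an invalid code.

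For each pair, estimate this probability to within $1/(40d)$, once for $\varphi$ and once for a fixed unsatisfiable formula. A number of samples that depends only on $d$ makes all estimates accurate with probability $9/10$. Declare $\varphi$ satisfiable if the two estimates differ by more than $1/(6d)$ for some pair. For large $\lambda$, this answer is correct whenever the estimates are accurate. □

## 3. Codes

Both constructions follow one plan. The key $u$ determines a coloring of the positions, and each color class carries one symbol of an outer codeword for $w$. If the correct symbols are spread over many classes, we decode $w$. If not, one color is unusually frequent on $A$, and we decode $u$.

### 3.1. Random tables

In this subsection, $N$, $T$ and $q$ are arbitrary positive integers. Let $\Sigma$ be an alphabet with at least two symbols, and let $\tau\ge2\log|\Sigma|$. Draw a table $M\in\mathbb Z_T^{\Sigma\times N}$ uniformly. For $P\subseteq[N]\times\mathbb Z_T$, define
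$$\mathrm{List}(P)=\big\{y\in\Sigma:\ |\{j:(j,M_{y,j})\in P\}|\ge 6|P|/T+\tau\big\}.$$

**Lemma 3.** *With probability at least $1-(NT+1)^{-q}$, every $P$ with $|P|\le q$ satisfies*
$$|\mathrm{List}(P)|\le L\triangleq(4q/\tau)\log(NT+1).$$

*Proof.* Fix $P$. For each row $y$, the count in the definition is a sum of independent indicators with total mean $|P|/T$. Such a sum reaches a value $\theta$ that is at least six times its mean with probability at most $2^{-\theta}$ (Mitzenmacher & Upfal, 2005, Theorem 4.4). So each row is listed with probability at most $2^{-\tau}$, independently of the others.

For $L'=\lfloor L\rfloor+1$, the probability of listing at least $L'$ rows is at most
$$(|\Sigma|2^{-\tau})^{L'}\le2^{-\tau L/2}=(NT+1)^{-2q}.$$
A union bound over the at most $(NT+1)^q$ sets $P$ completes the proof. □

Call an outer code $Y:\{0,1\}^\lambda\to\Sigma^B$ *$(a,L)$-recoverable* if it comes with the following algorithm. Given lists $L_1,\dots,L_B\subseteq\Sigma$ of size at most $L$, it outputs a list containing every $w$ with $Y(w)_\gamma\in L_\gamma$ for at least $a$ indices $\gamma$.

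For a coloring $\pi:[N]\to[B]$, define the word $Z(\pi,w)\in\mathbb Z_T^N$ by
$$Z(\pi,w)_j=M_{Y(w)_{\pi(j)},\,j}.$$
Let $P^\gamma=\{(j,y)\in P:\pi(j)=\gamma\}$. Let $\mathrm{Rec}(\pi,P)$ be the output of the recovery algorithm on the lists $\mathrm{List}(P^\gamma)$, which we compute by scanning the table.

**Lemma 4.** *Suppose that $M$ satisfies the conclusion of Lemma 3 and $Y$ is $(a,L)$-recoverable. Let $|P|\le q$ and $w\notin\mathrm{Rec}(\pi,P)$. Let $A$ be any set of positions $j$ with $(j,Z(\pi,w)_j)\in P$.*

*(i) There is a set $K$ of fewer than $a$ colors such that at most $6q/T+B\tau$ positions of $A$ have a color outside $K$.*

*(ii) If $|A|=b$, $q=bT/32$ and $B\tau\le b/4$, then some color occurs at least $b/(2a)$ times on $A$.*

*Proof.* Let $K=\{\gamma:Y(w)_\gamma\in\mathrm{List}(P^\gamma)\}$. Since $w$ was not recovered, $|K|<a$. A color $\gamma\notin K$ occurs fewer than $6|P^\gamma|/T+\tau$ times on $A$. Summing over these colors gives (i). In case (ii), the sum is at most $b/2$, so the colors in $K$ cover at least half of $A$. □

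From now on, $T=32g$ and $q=bg$. Given a family of colorings $\pi_u$, we set
$$\mathrm{Enc}(u,w)=Z(\pi_u,w),\qquad\mathrm{Dec}_2(u,P)=\mathrm{Rec}(\pi_u,P).$$
If $B\tau\le b/4$, then Lemma 4(ii) reduces Eq. 4 to the following condition:
$$\text{if a color of $\pi_u$ occurs at least $b/(2a)$ times on $A$, then }u\in\mathrm{Dec}_1(A).\tag{6}$$
All procedures are cut off at their stated time bounds, so that unlucky random choices affect only the validity of the code.

### 3.2. Logarithmic agreement

Fix $d\ge2$, let $\kappa$ be a large multiple of four, and set
$$g=2^\kappa,\qquad\nu=d\kappa,\qquad\lambda=d\nu,\qquad B=2^{4d^2},\qquad\beta=8B\nu.\tag{7}$$
By Eq. 2,
$$m=8B\cdot32^d\cdot\nu\,2^{2\nu}.\tag{8}$$
Thus $\beta=\Theta(\log m)$, and there are $m^{d/2-o(1)}$ keys. We must decode in a time whose exponent does not grow with $d$.

**Lemma 5.** *There is an absolute constant $c_0$ such that, for every $d\ge 2$ and all sufficiently large $\kappa$, two-key codes for all levels with the parameters (7) are constructible in time $m^{c_0}$.*

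*Proof.* Fix a level. Then $b$ is a multiple of $\beta$, $b\le m$, and $NT\le m$.

*The outer code.* Take $\Sigma=\mathbb F_{2^\nu}$ and $\tau=b/(4B)\ge2\nu$. The table has at most $m^2$ entries, and Lemma 3 gives $L\le16Bg\log(m+1)$.

View $w$ as a polynomial of degree less than $d$ over $\Sigma$, and let $Y(w)$ be its values at $B$ distinct points. This Reed–Solomon code is $(d,L)$-recoverable: interpolate through every choice of $d$ points and one list entry at each of them. For large $\kappa$, the number of choices is at most
$$(BL)^d\le2^\nu\big(16B^2\log(m+1)\big)^d\le m.$$

*The coloring.* Let $h=\kappa/4$. Since $B^h=2^\lambda$, we may view $u$ as a vector in $\mathbb F_B^h$. Draw $v_1,\dots,v_N\in\mathbb F_B^h$ independently and uniformly, and set $\pi_u(j)=\langle v_j,u\rangle$.

We claim that, with probability at least $1-m^{-h}$, the system
$$\langle v_j,u\rangle=0\qquad(j\in J)$$
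has fewer than $m^3$ solutions for every $J\subseteq[N]$ of size $2h$. Let $\rho$ be the least integer with $B^\rho\ge m^3$. If the claim fails, one of these systems has $\rho$ linearly independent solutions. A fixed independent $\rho$-tuple solves the system of a fixed $J$ with probability $B^{-2h\rho}$. There are at most $B^{h\rho}$ tuples and $m^{2h}$ sets $J$. The failure probability is therefore at most $(m^2B^{-\rho})^h\le m^{-h}$.

*Decoding $u$.* Split $A$ into $b/\nu$ consecutive groups of $\nu$ positions. For every group, every subset $J$ of it with $2h$ elements, and every $\gamma\in\mathbb F_B$, let $\mathrm{Dec}_1(A)$ include all solutions of
$$\langle v_j,u\rangle=\gamma\qquad(j\in J).$$
There are at most $b\,2^\nu B\le m^2$ systems. By the claim, each has fewer than $m^3$ solutions, which Gaussian elimination finds.

If a color occurs at least $b/(2d)$ times on $A$, then it occurs at least $\nu/(2d)=2h$ times in some group. Hence $u$ solves one of the systems. This proves Eq. 6 with $a=d$.

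The fields have at most $m$ elements, and all the counts above are bounded by absolute powers of $m$. So the construction time is $m^{c_0}$ for an absolute constant $c_0$. □

### 3.3. Keys of polynomial length

A polynomial-time reduction needs keys of length $m^{\Omega(1)}$. Fix an integer $r\ge3$, let $\lambda$ be a large power of two, and set
$$d=1,\qquad B=\lambda^{3r},\qquad\beta=B^2,\qquad g=B^{r-2}.\tag{9}$$
There is one level, with $b=B^2$ and $N=q=B^r$. Moreover, $m=32B^{2r-2}$.

We use the outer code of Parvaresh & Vardy (2005). The proof below is theirs, in the form given by Guruswami et al. (2009), and is included to fix the parameters.

**Lemma 6.** *Let $\sigma=3r(r+1)+1$, $\Sigma=\mathbb F_B^\sigma$ and $a=\sigma\lambda^2$. There is an $(a,N)$-recoverable code $Y:\{0,1\}^\lambda\to\Sigma^B$ whose encoding and recovery take time polynomial in $\lambda$.*

*Proof.* View $w$ as a polynomial in $\mathbb F_B[X]$ of degree less than $\lambda$, with coefficients in $\{0,1\}$. Let $\psi\in\mathbb F_B[X]$ be irreducible of degree $\lambda$, and let $w_i=w^{\lambda^i}\bmod\psi$. Define
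$$Y(w)_\gamma=(w_0(\gamma),\dots,w_{\sigma-1}(\gamma))\qquad(\gamma\in\mathbb F_B).$$

The input lists contain at most $BN<\lambda^\sigma$ points of $\mathbb F_B^\sigma$ in total. Linear algebra therefore yields a nonzero polynomial $H$ in $\sigma$ variables, of degree less than $\lambda$ in each, that vanishes on all of them.

Suppose that $Y(w)$ meets at least $a$ lists. Then $H(w_0(X),\dots,w_{\sigma-1}(X))$ has at least $a$ roots and degree less than $a$, so it is zero. Reducing modulo $\psi$ shows that $w$ is a root, in the field $\mathbb F_B[X]/(\psi)$, of
$$H(W,W^\lambda,\dots,W^{\lambda^{\sigma-1}}).$$
This polynomial in $W$ has degree less than $\lambda^\sigma$. It is nonzero because distinct monomials of $H$ give distinct powers of $W$. We output those of its roots that represent keys. In characteristic two, both $\psi$ and the roots can be found in deterministic polynomial time (Shoup, 1990; Berlekamp, 1970). □

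**Lemma 7.** *For fixed $r$, a two-key code with the parameters (9) is constructible in time polynomial in $\lambda$.*

*Proof.* Use the outer code of Lemma 6 and $\tau=\lambda$. For large $\lambda$, we have $\tau\ge2\log|\Sigma|$, $B\tau\le b/4$ and $L\le q=N$. It remains to satisfy Eq. 6.

Apply Section 3.1 a second time, with the same $N$, $Y$ and $\tau$, but with $T'=\lambda^3$ and $q'=b$. Its lists have size at most $b\le N$. Denote the resulting maps by $Z'$ and $\mathrm{Rec}'$.

Identify $[N]$ with $[B]^r$, and let $\xi_1,\dots,\xi_r:[N]\to[B]$ be the coordinate maps. Define
$$\pi_u(j)=\big(Z'(\xi_1,u)_j,\dots,Z'(\xi_r,u)_j\big).$$
There are $(T')^r=B$ possible colors, as required. Let
$$\mathrm{Dec}_1(A)=\bigcup_{i\in[r]}\ \bigcup_{y\in\mathbb Z_{T'}}\mathrm{Rec}'(\xi_i,\,A\times\{y\}).$$

Suppose that $u\notin\mathrm{Dec}_1(A)$, and let $A'\subseteq A$ be the positions of one color $(y_1,\dots,y_r)$. For each $i$, apply Lemma 4(i) to the coloring $\xi_i$, the set $A\times\{y_i\}$ and the positions $A'$. We obtain $K_i\subseteq[B]$ with $|K_i|<a$ such that at most $6b/\lambda^3+B\lambda$ positions $j\in A'$ have $\xi_i(j)\notin K_i$. The positions not counted for any $i$ lie in $K_1\times\dots\times K_r$. Hence
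$$|A'|\le a^r+r\big(6b/\lambda^3+B\lambda\big)=O(b/\lambda^3),$$
where we used $a^r=O(\lambda^{2r})$, $B\lambda=\lambda^{3r+1}$ and $b=\lambda^{6r}$. For large $\lambda$, this is less than $b/(2a)=b/(2\sigma\lambda^2)$. Eq. 6 follows. □

## 4. Hardness

We now combine the reduction with the codes. By Eq. 2, both theorems also hold with $n$ in place of $m$.

**Theorem 8.** *Assume that an indistinguishability obfuscator exists and that rETH holds. Then Explicit Cooperative Cut has no polynomial-time algorithm with approximation factor $o(\sqrt{m/\log m})$. This holds even for parallel paths and matroid rank functions given by circuits of size at most $m^{c_1}$, where $c_1$ depends only on the obfuscator.*

*Proof.* Take $c_0$ from Lemma 5 and $c_1$ from Lemma 2, and suppose that such an algorithm exists. Consider the test that runs it and accepts if the output is a cut of cost less than $\ell$. Since $\ell$ is the degree of $s$, the test does not depend on $d$. It rejects every circuit for $f_0$.

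Fix $d\ge2$ and use the parameters (7). By Eq. 8, $\nu\le\frac12\log m$, so
$$g^d=2^\nu\ge\frac{1}{2\sqrt{32^dB}}\sqrt{\frac m{\log m}}.$$
For large $\kappa$, the approximation factor is thus smaller than $g^d$. On a circuit for $f_d$ of size at most $m^{c_1}$, the algorithm then returns, with probability at least $2/3$, a cut of cost less than $g^d\beta=\ell$. Hence the test separates.

Also by Eq. 8, $\lambda\le m\le2^{3\nu}=2^{3\lambda/d}$ for large $\kappa$. Lemma 2 decides Unique 3-SAT in time $O(2^{3c_2\lambda/d})$ whenever $\lambda$ is a multiple of $4d^2$. Any formula can be brought to this form by adding fewer than $4d^2$ variables that are forced to zero. Since $c_2$ does not depend on $d$, and $d$ is arbitrary, rETH fails. □

**Theorem 9.** *Assume that an indistinguishability obfuscator exists and that $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Then for every $\varepsilon>0$, Explicit Cooperative Cut has no polynomial-time algorithm with approximation factor $m^{1/2-\varepsilon}$, even for parallel paths and matroid rank functions.*

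*Proof.* Choose $r\ge3$ with $1/(2r-2)<\varepsilon$ and use the parameters (9). For large $\lambda$, the gap is
$$g=(m/32)^{\frac12-\frac1{2r-2}}>m^{1/2-\varepsilon}.$$
An algorithm with the stated factor therefore gives a separating test, as in the previous proof. Pad the number of variables to a power of two. Since $m$ is polynomial in $\lambda$, Lemmas 2 and 7 decide Unique 3-SAT in polynomial time with bounded error. This implies $\mathrm{NP}\subseteq\mathrm{BPP}$. □

The same instances give a bound for submodular minimization under a cardinality constraint.

**Corollary 10.** *Under the assumptions of Theorem 8, no polynomial-time algorithm, given an integer $\ell$ and a circuit for a matroid rank function $f$ on $m$ elements, finds a set $C$ with*
$$|C|\ge\ell/2\quad\text{and}\quad f(C)\le o\big(\sqrt{m/\log m}\big)\cdot\min_{|Q|\ge\ell}f(Q).$$

*Proof.* Let the test accept if $|C|\ge\ell/2$ and $f(C)<\ell/2$. It always rejects $f_0$. Since $|R_d|=\ell$ and $f_d(R_d)=\beta$, it separates once the factor is below $g^d/2$. The rest of the proof of Theorem 8 is unchanged. □

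## 5. Discussion

A circuit can serve as an oracle, so the algorithms of Jegelka & Bilmes (2011b) apply to Problem (1). They give the factor $O(\sqrt m\log m)$ in general and $\sqrt{m+1}$ for matroid rank functions. The exponent in both theorems is therefore optimal. Corollary 10 matches, up to a constant, the $(5\sqrt{m/\ln m},\frac12)$ bicriteria algorithm of Svitkina & Fleischer (2008).

Several parts of the proof come from earlier work. The second circuit in Lemma 2 follows Dobzinski & Vondrák (2012). Obfuscation was used to turn worst-case hardness into average-case hardness by Komargodski et al. (2014) and by Ilango & Lombardi (2025). Changing a program on inputs that are hard to find is in the spirit of Sahai & Waters (2014). The shift $\zeta$ is the code offset of Juels & Wattenberg (1999), which Ishai et al. (2023) combined with obfuscation and list decoding for wiretap coding. Secret scrambling of code positions goes back to Lipton (1994), and the decoder for $u$ in Lemma 5 is a form of information set decoding (Prange, 1962). What we add is the two-key condition (4), codes that meet it at the agreement required by the oracle bound, and their use along a chain of hidden sets.

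Some complexity assumption is unavoidable for explicit costs, since Problem (1) is solvable exactly if $\mathrm P=\mathrm{NP}$. We do not know whether obfuscation can be dropped. Our hard instances are obfuscated circuits, so the results also leave open the approximability of structured classes such as label costs.

## References

Balcan, M.-F. and Harvey, N. J. A. Submodular functions: learnability, structure, and optimization. *SIAM J. Comput.*, 47(3), 2018.

Barak, B., Goldreich, O., Impagliazzo, R., Rudich, S., Sahai, A., Vadhan, S., and Yang, K. On the (im)possibility of obfuscating programs. *J. ACM*, 59(2), 2012.

Berlekamp, E. R. Factoring polynomials over large finite fields. *Math. Comp.*, 24, 1970.

Calabro, C., Impagliazzo, R., Kabanets, V., and Paturi, R. The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs. *J. Comput. Syst. Sci.*, 74(3), 2008.

Dobzinski, S. and Vondrák, J. From query complexity to computational complexity. In *STOC*, 2012.

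Elmachtoub, A. N., Natura, B., and Neuwohner, M. Settling the approximability of submodular facility location. arXiv:2610.18828, 2026.

Ene, A., Vondrák, J., and Wu, Y. Local distribution and the symmetry gap: approximability of multiway partitioning problems. In *SODA*, 2013.

Goemans, M. X., Harvey, N. J. A., Iwata, S., and Mirrokni, V. Approximating submodular functions everywhere. In *SODA*, 2009.

Guruswami, V., Umans, C., and Vadhan, S. Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *J. ACM*, 56(4), 2009.

Ilango, R. and Lombardi, A. Cryptography meets worst-case complexity: optimal security and more from iO and worst-case assumptions. In *FOCS*, 2025.

Ishai, Y., Jain, A., Lou, P., Sahai, A., and Zhandry, M. Computational wiretap coding from indistinguishability obfuscation. In *CRYPTO*, 2023.

Jain, A., Lin, H., and Sahai, A. Indistinguishability obfuscation from well-founded assumptions. In *STOC*, 2021.

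Jain, A., Lin, H., and Sahai, A. Indistinguishability obfuscation from LPN over $\mathbb F_p$, DLIN, and PRGs in $\mathrm{NC}^0$. In *EUROCRYPT*, 2022.

Jegelka, S. and Bilmes, J. Submodularity beyond submodular energies: coupling edges in graph cuts. In *CVPR*, 2011a.

Jegelka, S. and Bilmes, J. Approximation bounds for inference using cooperative cuts. In *ICML*, 2011b.

Jegelka, S. and Bilmes, J. Graph cuts with interacting edge weights: examples, approximations, and algorithms. *Math. Program.*, 162:241–282, 2017.

Juels, A. and Wattenberg, M. A fuzzy commitment scheme. In *CCS*, 1999.

Komargodski, I., Moran, T., Naor, M., Pass, R., Rosen, A., and Yogev, E. One-way functions and (im)perfect obfuscation. In *FOCS*, 2014.

Lipton, R. J. A new approach to information theory. In *STACS*, 1994.

Mitzenmacher, M. and Upfal, E. *Probability and Computing*. Cambridge University Press, 2005.

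Parvaresh, F. and Vardy, A. Correcting errors beyond the Guruswami–Sudan radius in polynomial time. In *FOCS*, 2005.

Prange, E. The use of information sets in decoding cyclic codes. *IRE Trans. Inf. Theory*, 8(5), 1962.

Sahai, A. and Waters, B. How to use indistinguishability obfuscation: deniable encryption, and more. In *STOC*, 2014.

Shoup, V. New algorithms for finding irreducible polynomials over finite fields. *Math. Comp.*, 54, 1990.

Svitkina, Z. and Fleischer, L. Submodular approximation: sampling-based algorithms and lower bounds. In *FOCS*, 2008.

Valiant, L. G. and Vazirani, V. V. NP is as easy as detecting unique solutions. *Theor. Comput. Sci.*, 47, 1986.

Zhang, P., Cai, J.-Y., Tang, L.-Q., and Zhao, W.-B. Approximation and hardness results for label cut and related problems. *J. Comb. Optim.*, 21(2):192–208, 2011.
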